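\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Dimension Count Decides the Regret of\\ Generic Smooth Bandits with Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

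\begin{abstract}
Non-degenerate Bandits with Knapsacks problems with finitely many arms admit regret of order $\ln(T)$. With a continuum of arms, some instances require order $\sqrt T$. We determine, for generic smooth instances, which rate applies. The arms form a finite union of cubes, and there are arbitrarily many resources with budgets proportional to $T$. The moments of the outcomes are $C^3$ functions of the arm, and a bound on the derivatives of the means is known. No concavity is assumed. On an open and dense set of non-degenerate instances, let $e$ be the number of parameters of the optimal mixture of arms minus the number of binding resources. Against the optimal dynamic policy, a single algorithm has regret $O(\ln(T))$ when $e=0$ and at most $(\kappa+o(1))\sqrt T$ when $e>0$. The constant $\kappa$ is explicit and is generically positive when $e>0$. It equals the local minimax constant, and every algorithm fails to improve on it outside a meagre set of instances. If the optimum is one interior arm in dimension $d$ and $m$ resources bind, then $\kappa=\sigma\cdot(d-m)$, where $\sigma$ is the standard deviation of the reward net of the dual cost of consumption. We do not address computational efficiency.
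\end{abstract}

\section{Introduction.}

\subsection{Motivation.}
In the Bandits with Knapsacks (BwK) model of Badanidiyuru et al.\ \cite{BKS}, each decision earns a random reward and uses random amounts of several scarce resources. The laws of these quantities have to be learned while the resources are being spent. Flajolet and Jaillet \cite{FJ} set out to give this model a distribution-dependent theory, in which the regret reflects the instance at hand. For finitely many arms, they proved $O(\ln(T))$ bounds under non-degeneracy conditions.

In many of the motivating applications, however, an arm is a price or a vector of prices, and a fixed grid of prices typically loses a constant amount per round. For a continuum of arms, \cite{FJ} points to the distribution-dependent $\Omega(\sqrt T)$ lower bound of Babaioff et al.\ \cite{BDKS}. That bound shows that some instances are hard. It does not say which ones, how hard they are, or how the resource constraints affect the answer.

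We start from a feature of the analysis in \cite{FJ}. A non-degenerate basis contains as many arms as binding constraints, time included. Once the basis is known, the right proportions are therefore determined by consumption alone, and a load balancing rule can find them without looking at the rewards. The same count makes sense with a continuum of arms. Suppose that the optimal mixture uses $s$ arms, that the $j$th one can move in $d_j$ dimensions, and that $m$ resources other than time are binding. We call
\begin{equation}\label{eq-e}
e=\sum_{j=1}^s d_j+(s-1)-m
\end{equation}
the \emph{excess dimension}. There are two cases:
\begin{itemize}
\item Case 1, where $e=0$. The budgets determine the optimal mixture locally, and logarithmic regret is attainable even though there are uncountably many arms;
\item Case 2, where $e>0$. The mixtures that exhaust the binding budgets form a manifold of dimension $e$. The decision maker has to learn slopes along this manifold, at a cost $\kappa\sqrt T$ that we compute exactly.
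\end{itemize}

\subsection{Problem statement and contributions.}
The set of arms $\X$ is the disjoint union of $K$ unit cubes, each of dimension at most $d$ (with $d\ge1$), and of a null arm. A cube of dimension zero is an ordinary arm. There are $T$ rounds and $C$ resources other than time. Pulling arm $a_t=x$ in round $t$ produces an outcome $(r_t,c_t)\in[0,1]\times[0,1]^C$, drawn from an unknown law $\nu_x$ independently of the past. Only this outcome is observed. The outcome of the null arm is zero. We write $\mu(x)=(\mu^r(x),\mu^c(x))$ for the mean of $\nu_x$ and $c_{1:t}=c_1+\dots+c_t$.

\begin{assumption}\label{as-budget}
The budget of resource $i$ is $b(i)\cdot T$ for a fixed $b(i)>0$.
\end{assumption}

\begin{assumption}\label{as-smooth}
For every polynomial $q$, the moment $x\mapsto\int q\,\mathrm d\nu_x$ is of class $C^3$ on each cube.
\end{assumption}

Both assumptions are in force throughout. An \emph{instance} is a family $\nu=(\nu_x)_{x\in\X}$ that satisfies Assumption \ref{as-smooth}. Instances converge when their laws converge in total variation, uniformly in $x$, and each moment converges in $C^3$. This topology is completely metrizable. Hence the complement of a meagre set (a countable union of nowhere dense sets) is dense.

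Let $\tau$ be the first round in which a budget is exceeded, with $\tau=T+1$ if there is none. The payoff is $\sum_{t<\tau}r_t$. Algorithms are non-anticipating, may randomize, and know $T$ and $b$. The regret is
\[
R_T(\nu)=\OPT_T(\nu)-\E\Big[\sum_{t<\tau}r_t\Big],
\]
where $\OPT_T(\nu)$ is the largest expected payoff of an algorithm that knows $\nu$.

\paragraph{Contributions.}
Our results concern \emph{regular} instances, which satisfy strict complementarity, a second-order condition, and a rank condition (Definition \ref{def-regular}). They form an open and dense set (Theorem \ref{thm-generic}). We design one algorithm, whose only information about the instance is a number $L>\|\mu\|_{C^3}$, and we prove the following.
\begin{enumerate}
\item If $e=0$, its regret is $O(\ln(T))$ (Theorem \ref{thm-log}). If the mean rewards are below $1$ and some non-null arm is not used by the optimal mixture, this order is necessary for every algorithm that has regret $O(\sqrt T)$ on all regular instances (Theorem \ref{thm-loglower}).
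\item If $e>0$, its regret is at most $(\kappa+o(1))\sqrt T$ (Theorem \ref{thm-sqrt}), where
\begin{equation}\label{eq-kappa}
\kappa=\sum_{j=1}^s\sigma_j\cdot\sqrt{w^*_j}\cdot\tr\big(P_{jj}^{1/2}\big).
\end{equation}
Here $w_j^*$ is the weight of the $j$th optimal arm and $\sigma_j$ is the standard deviation of its reward net of the dual cost of its consumption. The $P_{jj}$ are the diagonal blocks of an orthogonal projection of rank $e$, defined in Section \ref{sec-prelim}.
\item The constant $\kappa$ is optimal. No algorithm beats it uniformly on a neighborhood of a regular instance, and every algorithm has $\limsup_T R_T(\nu)/\sqrt T\ge\kappa(\nu)$ outside a meagre set of instances (Theorem \ref{thm-sqrtlower}).
\end{enumerate}
Suppose that $\sigma_j>0$ for every non-null optimal arm, which is also generic. Then logarithmic regret is attainable throughout a neighborhood of a regular instance if and only if $e=0$. All bounds are asymptotic in $T$. The terms hidden in $O(\cdot)$ and $o(\cdot)$ depend on the instance and can be exponential in $d$.

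\subsection{Literature review.}
Distribution-free bounds for finitely many arms are due to Badanidiyuru et al.\ \cite{BKS} and Agrawal and Devanur \cite{AD}. After \cite{FJ}, Li et al.\ \cite{LSY} obtained logarithmic bounds with polynomial dependence on the numbers of arms and resources, assuming a unique non-degenerate optimum. Sankararaman and Slivkins \cite{SS} study logarithmic regret against the best fixed distribution over arms, and Kumar and Kleinberg \cite{KK} allow resources to be replenished. These papers all have finitely many arms.

For a continuum of prices, lower bounds of order $\sqrt T$ already hold with unlimited supply, see Kleinberg and Leighton \cite{KL} and \cite{BDKS}. With limited supply, and following Besbes and Zeevi \cite{BZ09,BZ12}, upper bounds close to $\sqrt T$ were obtained under concavity assumptions in \cite{BDKS,WDY,CG,MW}. In particular, Wang et al.\ \cite{WDY} treat separately the price that maximizes revenue and the price that clears the inventory, and obtain $\sqrt T$ up to logarithmic factors in both cases. When demand is known, re-solving loses $O(\ln(T))$ against the fluid relaxation \cite{Jasin}, and the relaxation itself can be loose by this much \cite{WW}. Without resources, the order $\sqrt T$ for smooth, strongly concave rewards is known, see Cope \cite{Cope} and Shamir \cite{Shamir}. We are not aware of an earlier classification, or of an exact constant, for BwK with a continuum of arms and several resources.

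Several of our tools are classical. The contrast between finding a root and finding a maximum goes back to Robbins and Monro \cite{RM} and Kiefer and Wolfowitz \cite{KW}. Lai and Robbins \cite{LR79} showed that root finding has logarithmic cumulative squared error. We use simultaneous perturbations \cite{Spall}, one-step estimation \cite{vdV}, the local reduction of semi-infinite programs \cite{HK}, and Sard's theorem in the manner of \cite{SR}. Load balancing as a separate step is taken from \cite{FJ}, and re-planning at geometrically spaced times appears in \cite{JK}. Our $\sqrt T$ lower bound builds on the van Trees inequality \cite{GL}, which Keskin and Zeevi \cite{KZ} applied to pricing. Tilted laws and projections on tangent spaces also appear in the local minimax theory of Duchi and Ruan \cite{DR} for constrained stochastic optimization. To reach the exact constant under bandit feedback, we run the van Trees argument in a direction that depends on the whole history.

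\paragraph{Organization.}
Section \ref{sec-app} lists applications. Section \ref{sec-ideas} defines regularity and presents the algorithm. Sections \ref{sec-zero} and \ref{sec-pos} treat Cases 1 and 2. The longer proofs are in the Appendix.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_1$ for the $\ell^1$ norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random vector. The norm $\|g\|_{C^k}$ is the largest absolute value of a partial derivative of order at most $k$ of a component of $g$. The Jacobian of $G$ is $\D G$, and $v_I$ is the subvector of $v$ indexed by $I$. The distance $\dist$ on $\X$ is the Euclidean distance capped at $1$, and it equals $1$ between different cubes. A bound holds \emph{locally uniformly} at $\nu$ if the same constants and $o(\cdot)$ terms work on a neighborhood of $\nu$.

\section{Applications.}\label{sec-app}
In the following models, Assumption \ref{as-smooth} holds as soon as the acceptance probabilities are $C^3$ functions of the prices.

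\subsection{Revenue management.}
\paragraph{One product.}
A seller with $b\cdot T$ items posts a price $p\in[0,1]$ to each of $T$ customers. The outcome is $(p,1)$ with an unknown probability $q(p)$ and $(0,0)$ otherwise \cite{BDKS}. The revenue curve need not be concave, so it can be optimal to mix two prices.

\paragraph{Several products offered together.}
An arm is a vector of $d$ prices. The customer buys a random bundle, which uses fixed amounts of $C$ raw materials \cite{BZ12}. The purchase probabilities may depend on all the prices.

\paragraph{Several products offered one at a time.}
An arm is a product together with a price, so $\X$ consists of $K$ intervals and the null arm. This is the network model of \cite{FJ} without the restriction to a list of prices.

\subsection{Dynamic procurement.}
A buyer with budget $b\cdot T$ offers a price $p$ to each seller. The outcome is $(1,p)$ if the offer is accepted and $(0,0)$ otherwise \cite{BKS}.

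\section{Algorithmic ideas.}\label{sec-ideas}

\subsection{Preliminaries.}\label{sec-prelim}
A \emph{mean function} is a $C^2$ map $g=(g^r,g^c):\X\to\R^{1+C}$ that vanishes at the null arm. Its fluid relaxation is
\begin{equation}\label{eq-lp}
\Phi=\max\Big\{\int g^r\,\mathrm d\pi\;:\;\pi\text{ a probability measure on }\X,\ \int g^c\,\mathrm d\pi\le b\Big\}.
\end{equation}
A coordinate of an arm is \emph{free} if it lies in $(0,1)$. The \emph{face} of an arm is obtained by letting its free coordinates vary in $(0,1)$. A \emph{pattern} is a list of $s$ faces, of dimensions $d_1,\dots,d_s$, together with a set $I$ of $m$ resources. Patterns play the role that bases play in \cite{FJ}.

Given a pattern, a \emph{mixture} is a pair $\theta=(y,w)$. Here $y_j\in(0,1)^{d_j}$ holds the free coordinates of an arm $x_j$ of the $j$th face, and $w$ is a vector of positive weights with sum $1$. We call the $x_j$ the \emph{atoms}. To \emph{play} $\theta$ is to pull $x_j$ with probability $w_j$. Balls and derivatives are taken in the affine space $\{\sum_jw_j=1\}$. The mean consumption of the resources in $I$ is
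\[
G_g(\theta)=\sum_{j=1}^s w_j\cdot g^c_I(x_j).
\]

\begin{definition}\label{def-regular}
A mean function $g$ is \emph{regular} if there are a pattern, a mixture $\theta^*=(y^*,w^*)$ with distinct atoms $x^*_j$, and multipliers $\lambda_0^*\in\R$ and $\lambda^*\in\R^C$ such that, with $\Delta=\lambda^*_0+\lambda^*\cdot g^c-g^r$:
\begin{enumerate}
\item[(i)] $\sum_jw^*_jg^c(x_j^*)$ equals $b$ on $I$ and is strictly smaller than $b$ outside $I$, while $\lambda^*$ is positive on $I$ and zero outside $I$;
\item[(ii)] $\Delta$ is zero at the atoms and positive elsewhere. At $x_j^*$, its Hessian $Q_j$ in the free coordinates is positive definite, and its inward derivative in every other coordinate is positive;
\item[(iii)] the points $g_I^c(x_j^*)$ are affinely independent and $\D G_g(\theta^*)$ is onto $\R^m$.
\end{enumerate}
An instance is regular if its mean function $\mu$ is regular.
\end{definition}

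By weak duality, $\theta^*$ solves \eqref{eq-lp} and $\Phi=\lambda_0^*+\lambda^*\cdot b$. By (iii), the kernel of $\D G_g(\theta^*)$ has dimension $e$, as defined in \eqref{eq-e}, and an element of this kernel is determined by its $y$-component. Let $\mathcal T$ be the $e$-dimensional space of these components. It consists of the displacements of the atoms whose effect on the binding resources can be offset by a change of weights. Define
\[
M=\mathrm{diag}(w_1^*Q_1,\dots,w_s^*Q_s),\qquad P=\text{the orthogonal projection on }M^{1/2}\mathcal T.
\]
Let $P_{jj}$ be the $j$th diagonal block of $P$, of size $d_j\times d_j$. For a regular instance, let $\sigma_j^2$ be the variance of $r-\lambda^*\cdot c$ under $\nu_{x_j^*}$. This completes the definition \eqref{eq-kappa}. Since $0\preceq P_{jj}\preceq\Id$ and $\sum_j\tr(P_{jj})=e$, we have $\kappa=0$ when $e=0$, and otherwise
\[
e\cdot\min_{j:\,d_j>0}\sigma_j\sqrt{w_j^*}\;\le\;\kappa\;\le\;\sqrt{d\cdot e}\cdot\max_j\sigma_j .
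\]
If $s=1$, then $\kappa=\sigma_1\cdot(d_1-m)$.

For $z=(\theta,\lambda_0,\lambda_I)$, put $\Delta_z=\lambda_0+\lambda_I\cdot g^c_I-g^r$. The optimality conditions read $F_g(z^*)=0$, where
\[
F_g(z)=\Big(\big(w_j\nabla\Delta_z(x_j)\big)_j,\ \big(w_j\Delta_z(x_j)\big)_j,\ G_g(\theta)-b_I\Big)
\]
and gradients are taken in the free coordinates. We drop the subscript when $g=\mu$.

\begin{lemma}\label{lem-sens}
Let $g$ be regular.
\begin{enumerate}
\item[(a)] The optimal measure and the multipliers are unique, and $\D F_g(z^*)$ is invertible. If $\D F_g(z^*)\dot z=(v,0,0)$, then $\D G_g(\theta^*)\dot\theta=0$ and $M^{1/2}\dot y=PM^{-1/2}v$.
\item[(b)] Every mean function $g'$ in a $C^2$ neighborhood of $g$ is regular with the same pattern, and $z^*(g')$ is a Lipschitz function of $g'$ there.
\item[(c)] Fix $\epsilon\in(0,1)$ and small enough cubic neighborhoods $\Nb_j$ of the atoms of $g$ in $\X$. There is $a>0$ such that, for all $g'$ close enough to $g$, the gap function $\Delta'$ of $g'$ satisfies $\Delta'(x)\ge a\cdot\min_j\dist(x,x_j^*(g'))^2$ on $\X$ and
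\[
\Delta'(x)\ge\frac{1-\epsilon}2\,\big(y-y_j^*(g')\big)^\tp Q_j\big(y-y_j^*(g')\big)\qquad\text{for }x\in\Nb_j,
\]
where $y$ collects the coordinates of $x$ that are free at $x_j^*$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm-generic}
The regular instances form an open set, on which $e$ is locally constant and $\kappa$ is continuous. The regular instances with $\sigma_j>0$ at every non-null atom form an open and dense set.
\end{theorem}

Both results are proved in Appendix \ref{app-ideas}. Next we relate the \emph{fluid loss} $\Loss_T=T\cdot\Phi-\E[\sum_{t<\tau}r_t]$ to the gap function. The arms pulled after round $\tau$ do not affect the payoff, so we may let an algorithm continue until round $T$ in any way we like.

\begin{lemma}\label{lem-loss}
Let $\nu$ be regular.
\begin{enumerate}
\item[(a)] We have $\Loss_T\le\E[\Lambda_T]$, where $\Lambda_T=\sum_{t\le T}\Delta(a_t)+\lambda^*\cdot(Tb-c_{1:T})+(T+1-\tau)$.
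\item[(b)] Suppose that the null arm is pulled after round $\tau$. Then
\begin{equation}\label{eq-losslower}
\Loss_T\ge\E\Big[\sum_{t\le T}\Delta(a_t)\Big]+\sum_{i\in I}\lambda^*(i)\cdot\E\big|Tb(i)-c_{1:T}(i)\big|-2|\lambda^*|_1.
\end{equation}
Let $\bar\Loss=\Loss_T+2|\lambda^*|_1+1$, and let $n_j$ count the rounds in which $x_j^*$ is the atom closest to $a_t$, with ties broken arbitrarily. Locally uniformly,
\begin{equation}\label{eq-freq}
\begin{gathered}
\E\sum_{t\le T}\min_j\dist(a_t,x_j^*)^2=O(\bar\Loss),\\
\E|n_j-Tw_j^*|+\E\Big|c_{1:T}-T\sum_kw_k^*\mu^c(x_k^*)\Big|=O\big(\sqrt{T\bar\Loss}\big).
\end{gathered}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Given the past and $a_t$, the mean of $\lambda_0^*+\lambda^*\cdot c_t-r_t$ is $\Delta(a_t)$. Hence
\[
T\cdot\Phi-\E\sum_{t\le T}r_t=\E\sum_{t\le T}\Delta(a_t)+\lambda^*\cdot\E[Tb-c_{1:T}].
\]
Since $0\le\sum_{\tau\le t\le T}r_t\le T+1-\tau$, part (a) follows. In part (b), each coordinate $u$ of $Tb-c_{1:T}$ satisfies $u\ge-1$, hence $u\ge|u|-2$. This gives \eqref{eq-losslower}. Lemma \ref{lem-sens}(c) then gives the first bound in \eqref{eq-freq}.

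The martingale $\sum_t(c_t-\mu^c(a_t))$ has $L^2$ norm $O(\sqrt T)$, and $\mu^c$ is Lipschitz. By the Cauchy--Schwarz inequality, $\E|c_{1:T}-\sum_jn_j\mu^c(x_j^*)|=O(\sqrt{T\bar\Loss})$. On $I$, \eqref{eq-losslower} shows that $c_{1:T}$ is within $O(\bar\Loss)$ of $T\sum_jw_j^*\mu^c(x_j^*)$ in $L^1$, and $\bar\Loss=O(T)$. As $\sum_jn_j=T$, affine independence yields the bound on $n_j$. The bound on $c_{1:T}$ follows.
\end{proof}

\subsection{Solution methodology.}
The algorithm first learns $\mu$ to constant accuracy, which reveals the pattern. It then solves an equation $H(z)=0$, and the choice of this equation depends on $e$:
\[
z=\theta,\quad H_g=G_g-b_I\quad\text{if }e=0;\qquad\quad z=(\theta,\lambda_0,\lambda_I),\quad H_g=F_g\quad\text{if }e>0.
\]
In both cases $\D H_g(z^*)$ is invertible. When $e=0$ the equation contains no derivative of $\mu$, which is the source of the logarithmic rate. We need three subroutines.

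\paragraph{Surveys.}
A survey at level $N\ge2$ pulls $\lceil8N^6\ln(T)\rceil$ times each point of the grid of mesh $1/N$ in each cube. It rounds the empirical means to the nearest multiple of $N^{-3}$. It returns, on each cube, the tensor Bernstein polynomial of degree $N$ built from these values. We put $\epsilon_N=((d+5)L+4)/\sqrt N$.

\paragraph{Certificates.}
Let $g$ be regular, with solution $\hat z$ and optimal mixture $\hat\theta$. Put $A=\D H_g(\hat z)^{-1}$, and let $J^+$ be the pseudo-inverse of $\D G_g(\hat\theta)$. Given $\epsilon>0$, let $\mathcal Z$ and $\Theta$ be the closed balls of radius $\rho=\sqrt\epsilon$ around $\hat z$ and $\hat\theta$. We say that $g$ is \emph{certified at accuracy $\epsilon$} if every point within $2\rho$ of $\hat\theta$ is a mixture and every mean function $g'$ with $\|g'-g\|_{C^2}\le\epsilon$ has the following properties:
\begin{enumerate}
\item[(C1)] $g'$ is regular with the pattern of $g$, and $|z^*(g')-\hat z|\le\rho/2$;
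\item[(C2)] $|\Id-A\cdot\D H_{g'}|\le1/10$ on $\mathcal Z$ and $|\Id-\D G_{g'}\cdot J^+|\le1/10$ on $\Theta$;
\item[(C3)] under $g'$, every mixture in $\Theta$ has mean consumption at most $b(i)-\rho$ for each $i\notin I$.
\end{enumerate}

\paragraph{Probes.}
Suppose that $e>0$. A probe at $z$, with invertible $d_j\times d_j$ matrices $S_j$, lasts $n$ rounds. In round $t$ it draws $j_t$ from $w$ and $u_t$ uniformly from $\{-1,1\}^{d_{j_t}}$. It pulls the arm of face $j_t$ with free coordinates $y_{j_t}+S_{j_t}u_t$ and computes $Y_t=\lambda_0+\lambda_I\cdot c_{t,I}-r_t$. It returns the average $\hat H$ of the vectors
\[
\Big(\big(\one_{j_t=j}\,S_j^{-\tp}u_tY_t\big)_j,\ \big(\one_{j_t=j}\,Y_t\big)_j,\ c_{t,I}-b_I\Big).
\]
Write $|S|=\max_j|S_j|$ and $|S^{-1}|=\max_j|S_j^{-1}|$. The odd moments of $u_t$ vanish and $\E[u_tu_t^\tp]=\Id$. By Taylor's formula and Hoeffding's inequality, the error $\hat H-H(z)$ satisfies, for every fixed $p$:
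\begin{equation}\label{eq-probe}
\begin{array}{lll}
\text{first block:}&\text{bias }O(|S^{-1}|\cdot|S|^3),&\text{centered part }O(|S^{-1}|\cdot n^{-1/2})\text{ in }L^p;\\[2pt]
\text{other blocks:}&\text{bias }O(|S|^2),&\text{centered part }O(n^{-1/2})\text{ in }L^p.
\end{array}
\end{equation}
When $e=0$, a probe simply plays $\theta$ and returns the last block, which is then unbiased.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm: Newton-Balance}

\smallskip
\textbf{Step-Certify.} Run surveys at levels $N=2,3,\dots$ until the estimate $g$ is certified at accuracy $\epsilon_N$. This fixes the pattern, $e$, $\hat z$, $A$, $J^+$, $\rho$, $\mathcal Z$, and $\Theta$.

\smallskip
\textbf{Step-Newton.} Start from $z^0=\hat z$. For $\ell=0,1,\dots$, as long as $2^\ell\le\bar n$, probe at $z^\ell$ for $2^\ell$ rounds, with $S_j=\rho\,d^{-1/2}2^{-\ell/4}\Id$ if $e>0$. Let $z^{\ell+1}$ be the projection of $z^\ell-A\hat H$ on $\mathcal Z$. Denote the last iterate by $z'$ and its mixture by $\theta'$.

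\smallskip
\textbf{Step-Refine.} Compute a mixture $\theta_0\in\Theta$ from $z'$.

\smallskip
\textbf{Step-Load-Balance.} For $k=0,1,\dots$, let $T_k$ be the number of remaining rounds and $T_kb_k$ the vector of remaining budgets of the resources in $I$. If $T_k=1$, pull the null arm. Otherwise play $\theta_k$ for $\lfloor T_k/2\rfloor$ rounds, record the average consumption $\bar c_k\in\R^m$, and let $\theta_{k+1}$ be the projection of $\theta_k+J^+(b_{k+1}-\bar c_k)$ on $\Theta$.
}}
\medskip

The length $\bar n$ and Step-Refine are specified in Sections \ref{sec-zero} and \ref{sec-pos}. In the analysis, the algorithm runs until round $T$ even if a budget is exceeded.

\begin{lemma}\label{lem-cert}
(a) If $\mu$ is regular and $\epsilon$ is small enough, every mean function $g$ with $\|g-\mu\|_{C^2}\le2\epsilon$ is certified at accuracy $\epsilon$.

(b) If $\|\mu\|_{C^3}\le L$, a survey at level $N$ that lasts at most $T$ rounds returns $g$ with $\|g-\mu\|_{C^2}\le\epsilon_N$, except with probability at most $2(C+1)T^{-3}$.
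\end{lemma}

The proof is in Appendix \ref{app-ideas}. Consider a regular instance with $\|\mu\|_{C^3}<L$, and choose $N_0$ such that part (a) applies to $\epsilon_{N_0}$. Locally uniformly, with probability $1-O(T^{-3})$, Step-Certify stops at a level $N\le N_0$, after $O(\ln(T))$ rounds, with $\|g-\mu\|_{C^2}\le\epsilon_N$. The complementary event adds $o(1)$ to $\E[\Lambda_T]$.

In the upper bounds we condition on such an outcome of Step-Certify. Then (C1)--(C3) hold for $g'=\mu$, and the algorithm knows the true value of $e$. Because of the rounding, $(N,g)$ ranges over a finite set that does not depend on $T$. Constants may therefore depend on $(N,g)$.

Put $\bar\Delta(\theta)=\sum_jw_j\Delta(x_j)$. Since $\Delta$ and its gradient vanish at the atoms,
\begin{equation}\label{eq-quad}
\bar\Delta(\theta)=\tfrac12\,(y-y^*)^\tp M(y-y^*)+O(|\theta-\theta^*|^3).
\end{equation}

\begin{lemma}\label{lem-newton}
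Let $\beta=1/2$ if $e=0$ and $\beta=1/4$ if $e>0$. Then $\|z'-z^*\|_{L^p}=O(\bar n^{-\beta})$ for every fixed $p$. Over the rounds of Step-Newton, $\|\sum_t(c_{t,I}-b_I)\|_{L^2}=O(\bar n^{1-\beta})$, and $\E\sum_t\Delta(a_t)$ is $O(\ln(\bar n))$ if $e=0$ and $O(\sqrt{\bar n})$ if $e>0$.
\end{lemma}

\begin{proof}
The projection on $\mathcal Z$ does not increase the distance to $z^*$. By (C2),
\[
|z^{\ell+1}-z^*|\le\tfrac1{10}|z^\ell-z^*|+|A|\cdot|\hat H-H(z^\ell)|.
\]
The last term is $O(2^{-\beta\ell})$ in $L^p$ by \eqref{eq-probe}. By induction, $\|z^\ell-z^*\|_{L^p}=O(2^{-\beta\ell})$. Thus the $\ell$th probe contributes $O(2^{(1-\beta)\ell})$ to the deviation of consumption. By \eqref{eq-quad}, it contributes $2^\ell\cdot O(\E|z^\ell-z^*|^2+|S|^2)=O(2^{(1-2\beta)\ell})$ to the sum of the gaps, where $S=0$ if $e=0$. Summing over $\ell$ gives the claims.
\end{proof}

The next lemma shows that load balancing adds only lower-order terms to the loss $T\cdot\bar\Delta(\theta_0)$ of its starting point. The coefficient $1$ in front of this loss is what allows an exact constant.

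\begin{lemma}\label{lem-balance}
Suppose that (C1)--(C3) hold for $g'=\mu$. Suppose that Step-Load-Balance starts from $\theta_0\in\Theta$ after a deterministic number $t_0\le T/2$ of rounds, all but $o(T)$ of which play a mixture in $\Theta$. Put
\[
\zeta_1=\|\theta_0-\theta^*\|_{L^4},\qquad\zeta_2=\|G(\theta_0)-b_I\|_{L^2}+\|b_0-b_I\|_{L^2}.
\]
Then, locally uniformly,
\[
\E[\Lambda_T]\le\E\sum_{t\le t_0}\Delta(a_t)+T\cdot\E[\bar\Delta(\theta_0)]+O\big(T\zeta_1\zeta_2+\sqrt T\zeta_1+T\zeta_2^2+T\zeta_1^4+\ln(T)\big).
\]
\end{lemma}

\begin{proof}[Sketch of proof]
By (C2), each update divides the mismatch $G(\theta_k)-b_k$ by at least five, up to a sampling error of order $T_k^{-1/2}$. Hence $\theta_k$ and $b_k$ stay within $O(\zeta_2+T_k^{-1/2})$ of $\theta_0$ and $b_I$. This controls the gaps, the unspent budgets, and the rounds lost to early termination. See Appendix \ref{app-ideas}.
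\end{proof}

\begin{corollary}\label{cor-oracle}
Locally uniformly at every regular instance, $|\OPT_T-T\cdot\Phi|=O(\ln(T))$. Hence $|R_T-\Loss_T|=O(\ln(T))$, uniformly over algorithms.
\end{corollary}

\begin{proof}
By \eqref{eq-losslower}, $\OPT_T\le T\cdot\Phi+O(1)$. By Lemma \ref{lem-cert}(a), the mean function of the given instance is certified at some accuracy. On any nearby instance, an oracle can use this certificate and start Step-Load-Balance at once from the true $\theta^*$. Lemma \ref{lem-balance} applies with $t_0=\zeta_1=\zeta_2=0$.
\end{proof}

\section{No excess dimension.}\label{sec-zero}
In this section $e=0$, so that $\theta^*$ is an isolated solution of $G(\theta)=b_I$.

\paragraph{Specification of the algorithm.}
We take $\bar n=T/8$ and $\theta_0=\theta'$. After Step-Certify, the algorithm never looks at a reward.

\paragraph{Regret analysis.}
The upper bound follows from Lemmas \ref{lem-newton} and \ref{lem-balance}.

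\begin{theorem}\label{thm-log}
If $\nu$ is regular, $\|\mu\|_{C^3}<L$, and $e=0$, then Newton-Balance has $R_T=O(\ln(T))$, locally uniformly at $\nu$.
\end{theorem}

\begin{proof}
We have $t_0\le T/4+O(\ln(T))$, and every round of Step-Newton plays a mixture in $\Theta$. Moreover,
\begin{equation}\label{eq-b0}
b_0-b_I=\frac1{T-t_0}\sum_{t\le t_0}(b_I-c_{t,I}).
\end{equation}
Lemma \ref{lem-newton} gives $\zeta_1+\zeta_2=O(T^{-1/2})$ and $\E\sum_{t\le t_0}\Delta(a_t)=O(\ln(T))$. By \eqref{eq-quad}, $T\cdot\E[\bar\Delta(\theta_0)]=O(1)$. We conclude with Lemma \ref{lem-balance}, Lemma \ref{lem-loss}(a), and Corollary \ref{cor-oracle}.
\end{proof}

The argument of Lai and Robbins \cite{LR85} forces $\Omega(\ln(T))$ pulls of bad arms. This alone does not bound the regret from below, because the oracle may itself lose order $\ln(T)$ against \eqref{eq-lp}. An exchange argument closes this gap.

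\begin{theorem}\label{thm-loglower}
Let $\nu$ be regular with $\max_x\mu^r(x)<1$, and suppose that some non-null arm is not an atom. There is a regular instance $\nu'$ such that every algorithm with $R_T(\nu')=O(T^a)$ for some $a\in(0,1)$ satisfies $\liminf_TR_T(\nu)/\ln(T)>0$.
\end{theorem}

\begin{proof}[Sketch of proof]
An oracle imitates the algorithm, but it only simulates $\Theta(\ln(T))$ bad pulls and about $\ln(T)^{3/2}$ nearly optimal ones. At the end, it spends the time and resources thus saved on a single mixture. The saved resources are almost in the proportions $b$, so this last phase loses only $o(\ln(T))$. See Appendix \ref{app-zero}.
\end{proof}

The means of $\nu'$ may have a larger $C^3$ norm than those of $\nu$. Under the hypotheses of Theorem \ref{thm-loglower}, the order in Theorem \ref{thm-log} is thus optimal as soon as $L$ exceeds both norms.

\paragraph{Applications.}
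All statements here concern regular instances. With finitely many arms, condition (iii) forces $s=m+1$. Hence $e=0$, and we recover the logarithmic order found in \cite{FJ,LSY}. In pricing with one product and in procurement, $e=0$ when the budget binds and one interior price is optimal. When $d$ products are offered together and one interior price vector is optimal, $e=0$ exactly when $d$ resources bind. When products are offered one at a time, and the optimum uses $s$ interior offers and never skips a customer, $e=0$ exactly when $2s-1$ resources bind.

\section{Positive excess dimension.}\label{sec-pos}
We now suppose that $e>0$. The formula for $\kappa$ has the following informal reading. Let the pulls near atom $j$ have scatter matrix $\sqrt T\,Q_j^{-1/2}U_jQ_j^{-1/2}$. This costs $\frac12\sqrt T\tr(U_j)$. It also measures the slope of $\Delta$ at that atom, and by Lemma \ref{lem-sens}(a) only the projection of the error by $P$ matters. The resulting loss is $\frac12\sqrt T\,w_j^*\sigma_j^2\tr(P_{jj}U_j^{-1})$. The sum of the two terms is smallest at $U_j=(w_j^*\sigma_j^2P_{jj})^{1/2}$.

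\paragraph{Specification of the algorithm.}
Put $\alpha=1/(10(d+6))$, $\bar n=T^{1-\alpha}$, and $n=\lceil T^{4/5}\rceil$. Step-Refine has three parts.
\begin{enumerate}
\item Run a survey at level $\lceil T^{2\alpha}\rceil$, with output $\tilde g$. Let $\tilde w$ be the weights of $z'$ and $\tilde A=\D F_{\tilde g}(z')^{-1}$. Compute $\tilde Q_j$ and $\tilde P$ by the formulas for $Q_j$ and $P$, with $(\tilde g,z')$ in place of $(\mu,z^*)$.
\item Pull each atom of $z'$ a total of $\lceil T^{1/4}\rceil$ times. Let $\tilde\sigma_j^2$ be the average of $Y_t^2$ at atom $j$, where $Y_t$ uses the multipliers of $z'$.
\item Probe at $z'$ for $n$ rounds with
\[
S_j=\Big(\frac{\sqrt T}{n\tilde w_j}\Big)^{1/2}\tilde Q_j^{-1/2}U_j^{1/2},\qquad U_j=\Big(\tilde w_j\tilde\sigma_j^2\tilde P_{jj}+\frac{\Id}{\ln(T)}\Big)^{1/2}.
\]
Let $\theta_0$ be the projection on $\Theta$ of the $\theta$-component of $z'-\tilde A\hat H$.
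\end{enumerate}
If one of these matrices is undefined, or if the probe could leave a face, pull the null arm for $n$ rounds instead and set $\theta_0=\theta'$.

\paragraph{Regret analysis.}
The two theorems below are proved in Appendix \ref{app-pos}.

\begin{theorem}\label{thm-sqrt}
If $\nu$ is regular, $\|\mu\|_{C^3}<L$, and $e>0$, then Newton-Balance has $R_T\le(\kappa+o(1))\sqrt T$, locally uniformly at $\nu$.
\end{theorem}

\begin{proof}[Sketch of proof]
The last probe costs $(\kappa/2+o(1))\sqrt T$, and everything before it costs $o(\sqrt T)$. The error of $\theta_0$ costs at most another $(\kappa/2+o(1))\sqrt T$. To first order, this error does not change the consumption of the binding resources, so the remainder in Lemma \ref{lem-balance} is $o(\sqrt T)$.
\end{proof}

\begin{theorem}\label{thm-sqrtlower}
Consider any algorithm.
\begin{enumerate}
\item[(a)] For every regular $\nu$ and every neighborhood $\mathcal U$ of $\nu$,
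\[
\liminf_{T\to\infty}\ \sup_{\nu'\in\mathcal U}\frac{R_T(\nu')}{\sqrt T}\ge\kappa(\nu).
\]
\item[(b)] The regular instances with $\limsup_TR_T(\nu)/\sqrt T<\kappa(\nu)$ form a meagre set.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Near each atom we hide both the level and the slope of $\Delta$. The loss near atom $j$ splits into the scatter of the pulls around their mean $\bar y_j$ and the squared error of $\bar y_j$. We differentiate the likelihood in the direction that changes the slope but keeps the level at $\bar y_j$ fixed. The information in this direction is controlled by the scatter alone, for which the algorithm has already paid. Completing a square cancels the scatter and leaves $\kappa\sqrt T$. Part (b) follows from part (a) and the continuity of $R_T$ and $\kappa$.
\end{proof}

Combining Theorems \ref{thm-generic}, \ref{thm-log}, \ref{thm-sqrt}, and \ref{thm-sqrtlower} identifies the local minimax regret.

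\begin{corollary}
For every regular instance $\nu$, with $\mathcal U$ ranging over its neighborhoods,
\[
\inf_{\mathcal U}\ \limsup_{T\to\infty}\ \inf_{\mathrm{algorithms}}\ \sup_{\nu'\in\mathcal U}\frac{R_T(\nu')}{\sqrt T}=\kappa(\nu),
\]
and the same holds with $\liminf$ in place of $\limsup$.
\end{corollary}

\paragraph{Applications.}
Again we consider regular instances. The proof of Theorem \ref{thm-sqrtlower}(a) only reweights the outcomes that are already possible, by a small smooth factor. It therefore applies within each model of Section \ref{sec-app}, and it preserves a condition such as $q'<0$.

With one product, suppose that the supply binds and that two interior prices $p_1,p_2$ are mixed. Then $e=2$, $P=\Id$, and
\[
\kappa=\sum_{j=1}^2|p_j-\lambda^*|\cdot\sqrt{w_j^*\cdot q(p_j)(1-q(p_j))}.
\]
So scarcity alone does not give logarithmic regret.

With $d$ products offered together at one interior price vector, $\kappa=\sigma_1\cdot(d-m)$. Each binding resource removes one dimension from the learning problem.

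Finally, let $s$ products be offered one at a time, each at one interior price $p_j$. Suppose that each has its own binding inventory and that no customer is skipped. With $h_j=-q_j'(p_j)/q_j(p_j)$, the space $\mathcal T$ is the hyperplane $\{\sum_jw_j^*h_j\dot y_j=0\}$. Hence $e=s-1$ and
\[
\kappa=\sum_{j=1}^s\sigma_j\sqrt{w_j^*\Big(1-\frac{w_j^*h_j^2/Q_j}{\sum_kw_k^*h_k^2/Q_k}\Big)}.
\]
Thus $s\ge2$ products with binding inventories give logarithmic regret when they are offered together at one interior price vector, and square-root regret when they are offered in turn.

\section{Concluding remark.}
For generic smooth instances, the excess dimension separates logarithmic from square-root regret, and \eqref{eq-kappa} gives the constant in the second case. We have not determined the best constant in front of $\ln(T)$. When $e>0$ but $\kappa=0$, which is not generic, our upper bound is only $o(\sqrt T)$. We make no claim for irregular instances, and we have not tried to make Step-Certify computationally efficient. In models where one pull reveals the outcomes of other arms, such as second-price auctions, our lower bounds need not hold.

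\appendix

\section{Proofs for Section \ref{sec-ideas}.}\label{app-ideas}

\subsection{Proof of Lemma \ref{lem-sens}.}
(a) Let $J_j$ be the Jacobian of $g_I^c$ at $x_j^*$ in the free coordinates. Since $\Delta$ and $\nabla\Delta$ vanish at the atoms, the system $\D F_g(z^*)\dot z=(v,0,0)$ reads
\[
w_j^*(Q_j\dot y_j+J_j^\tp\dot\lambda)=v_j,\qquad\dot\lambda_0+\dot\lambda\cdot g_I^c(x_j^*)=0,\qquad\sum_j\big(w_j^*J_j\dot y_j+\dot w_jg_I^c(x_j^*)\big)=0.
\]
The last equation says that $\D G_g(\theta^*)\dot\theta=0$, so $\dot y\in\mathcal T$. For any $(u,u')$ in the kernel of $\D G_g(\theta^*)$, the second equation gives
\[
\dot\lambda\cdot\sum_jw_j^*J_ju_j=-\sum_ju_j'\,\dot\lambda\cdot g_I^c(x_j^*)=\dot\lambda_0\sum_ju'_j=0.
\]
By the first equation, $M\dot y-v$ is orthogonal to $\mathcal T$. Together with $\dot y\in\mathcal T$, this is the stated formula.

If $v=0$, then $\dot y=0$, and $\dot w=0$ by affine independence. Moreover, $J_j^\tp\dot\lambda=0$ for all $j$ and $\dot\lambda\cdot g_I^c(x_j^*)$ does not depend on $j$. So $\dot\lambda$ is orthogonal to the range of $\D G_g(\theta^*)$, which gives $\dot\lambda=0$ and $\dot\lambda_0=0$. The system is square, so $\D F_g(z^*)$ is invertible. By complementary slackness, the difference of two optimal dual solutions vanishes outside $I$ and satisfies the same equations, so it is zero. Any optimal measure is carried by the zeros of $\Delta$ and binds $I$, so its weights are $w^*$.

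(b) and (c). We have $\|F_{g'}-F_{g''}\|_{C^1}=O(\|g'-g''\|_{C^2})$ near $z^*$. For $g'$ close to $g$, the map $z\mapsto z-\D F_g(z^*)^{-1}F_{g'}(z)$ is therefore a $1/2$-contraction of a small closed ball around $z^*$. Its fixed point $z^*(g')$ is a zero of $F_{g'}$ and is Lipschitz in $g'$. The strict inequalities in (i) and the conditions in (iii) persist by continuity.

Let $\Delta'$ be built from $g'$ and the multipliers of $z^*(g')$. If $\Nb_j$ is small and $g'$ is close to $g$, then on $\Nb_j$ the Hessian of $\Delta'$ in the coordinates that are free at $x_j^*$ is at least $(1-\epsilon)Q_j$. Its inward derivatives in the other coordinates are at least some $a'>0$. Given $x\in\Nb_j$, move these other coordinates to their values at $x_j^*$. This lowers $\Delta'$ by at least $a'$ times the distance moved. Then apply Taylor's formula on the face at $x_j^*(g')$, where $\Delta'$ and its gradient vanish. This proves both inequalities of (c) on $\Nb_j$. Outside $\bigcup_j\Nb_j$, the function $\Delta$ is bounded below by a positive constant, and so is $\Delta'$. This proves (c) and condition (ii) for $g'$. \qed

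\subsection{Proof of Theorem \ref{thm-generic}.}
Openness and the local constancy of $e$ follow from Lemma \ref{lem-sens}(b). The quantities $w^*$, $Q_j$, and $\sigma_j$ are continuous in the instance. By (iii), the projection $P$ is a smooth function of $M$ and $\D G(\theta^*)$. Hence $\kappa$ is continuous and the condition $\sigma_j>0$ is open.

For density, fix $\nu$ and a small $\epsilon>0$. On non-null arms, consider the laws $(1-\epsilon)\nu_x+\epsilon\,\mathrm{Ber}(p(x))$, where $\mathrm{Ber}(p)$ has independent Bernoulli coordinates with means $p$, and $p$ is close to $(1/2,\dots,1/2)$ in $C^3$. These instances are close to $\nu$. Under each of them, $r-\lambda\cdot c$ has positive variance for every $\lambda$ at every non-null arm. Their mean functions fill an open subset of the $C^3$ mean functions. It is therefore enough to approximate an arbitrary $C^3$ mean function $g$ by regular ones, in the $C^3$ norm.

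First, we may assume that $g$ is polynomial on each cube. There are finitely many patterns with $s\le C+1$. By Sard's theorem, for almost every $b'$, the vector $b'_I$ is a regular value of $G_g$ for all of them. Choose such a $b'$ close to $b$ and multiply the $i$th component of $g^c$ by $b(i)/b'(i)$. Now $b_I$ is a regular value for all these patterns.

Second, by compactness and Carath\'eodory's theorem, \eqref{eq-lp} has an optimal solution with finite support. Take a basic optimal solution of the finite linear program on this support. Let $x_1^*,\dots,x_s^*$ be its atoms and $I$ its set of tight constraints. Since the solution is basic, the points $g_I^c(x_j^*)$ are affinely independent. In particular $s\le C+1$, and (iii) holds by the first step. The null arm is strictly feasible, so there are optimal multipliers $(\lambda_0,\lambda)$. Here $\lambda\ge0$ vanishes outside $I$, and the gap function $\Delta\ge0$ vanishes at the atoms.

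Third, on the cube of a non-null atom $x_j^*$, define
\[
\varphi_j(x)=\sum_{l\text{ free at }x_j^*}(x_l-x_{j,l}^*)^2+\sum_{l\text{ not free at }x_j^*}|x_l-x_{j,l}^*|.
\]
This is a polynomial on that cube. On each cube, let $\varphi$ be the product of the $\varphi_j$ over its atoms, an empty product being $1$. Put $\iota=0$ if the null arm is an atom and $\iota=1$ otherwise. For a small $\delta>0$, add $\delta(\sum_{i\in I}g^c_i+\iota-\varphi)$ to $g^r$ on non-null arms, add $\delta$ to $\lambda(i)$ for $i\in I$, and add $\delta\iota$ to $\lambda_0$. The new gap function is $\Delta+\delta\varphi$ on non-null arms and $\Delta+\delta\iota$ at the null arm. Each atom minimizes $\Delta$, so the Hessian of $\Delta$ in the free coordinates is positive semidefinite there and the inward derivatives are non-negative. Adding $\delta\varphi$ makes both conditions strict. Thus (i) and (ii) hold, and (iii) is unchanged. \qed

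\subsection{Proof of Lemma \ref{lem-cert}.}
(a) Let $\|g-\mu\|_{C^2}\le2\epsilon$ and $\|g'-g\|_{C^2}\le\epsilon$. For small $\epsilon$, Lemma \ref{lem-sens}(b) shows that $g$ and $g'$ are regular with the pattern of $\mu$, and that their solutions are within $O(\epsilon)=o(\rho)$ of $z^*(\mu)$. This gives (C1). As $\epsilon\to0$, the balls $\mathcal Z$ and $\Theta$ shrink to $z^*(\mu)$ and $\theta^*(\mu)$. So $\D H_{g'}$ and $\D G_{g'}$ converge uniformly on these balls to $\D H(z^*)$ and $\D G(\theta^*)$, while $A$ and $J^+$ converge to an inverse and a right inverse of these limits. This gives (C2). The remaining requirements follow from inequalities that are strict at $\theta^*(\mu)$.

(b) By Hoeffding's inequality, each empirical mean is within $N^{-3}/2$ of its expectation, except with probability $2T^{-4}$. There are at most $(C+1)T$ such means. Suppose that all of them are accurate, so that the rounded values have errors at most $N^{-3}$.

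Let $\mathsf B v$ be the Bernstein polynomial of grid values $v$, and let $k$ be a multi-index of order $|k|_1\le2$. The classical formula for its derivatives is
\[
\partial^k\mathsf Bv(x)=\prod_l\frac{N!}{(N-k_l)!}\cdot\E\big[\delta^kv(V/N)\big].
\]
Here $\delta^k$ is the forward difference with step $1/N$, and the $V_l$ are independent binomial variables with parameters $(N-k_l,x_l)$. The errors in the grid values thus contribute at most $4N^2\cdot N^{-3}$.

For $v=\mu$, the product equals $N^{|k|_1}$ times $1$ or $1-1/N$. The quantity $N^{|k|_1}\delta^k\mu(V/N)$ is an average of $\partial^k\mu$ over points within $\ell^1$ distance $2/N$ of $V/N$. Finally, $\E|V/N-x|_1\le d/(2\sqrt N)+2/N$. Hence each component of $\partial^k\mathsf B\mu-\partial^k\mu$ is at most $L(5/N+d/(2\sqrt N))$ in absolute value. The total error is at most $\epsilon_N$. \qed

\subsection{Proof of Lemma \ref{lem-balance}.}
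Define
\[
\xi_k=\bar c_k-G(\theta_k),\qquad\delta_k=G(\theta_k)-b_k,\qquad Z_k=|\delta_0|+|b_0-b_I|+\sum_{l<k}|\xi_l|.
\]
We have $T_k/2\le T_{k+1}\le2T_k/3$ and $\E|\xi_k|^2=O(1/T_k)$. Hence $\|Z_k\|_{L^2}=O(\zeta_2+T_k^{-1/2})$. The definition of $b_k$ gives
\[
b_{k+1}-\bar c_k=-\frac{T_k}{T_{k+1}}(\delta_k+\xi_k),\qquad|b_{k+1}-b_k|\le|\delta_k+\xi_k|.
\]
If the projection that defines $\theta_{k+1}$ is inactive, (C2) shows that $G(\theta_{k+1})-G(\theta_k)$ is within $|b_{k+1}-\bar c_k|/10$ of $b_{k+1}-\bar c_k$. Therefore
\[
|\delta_{k+1}|\le|\xi_k|+\tfrac15(|\delta_k|+|\xi_k|).
\]
If the projections that define $\theta_1,\dots,\theta_{k-1}$ are inactive, summing gives $\sum_{l<k}(|\delta_l|+|\xi_l|)\le3Z_k$. Then $|b_k-b_I|\le4Z_k$, and $\theta_k$, before projection, is within $6|J^+|Z_k$ of $\theta_0$.

Choose $\epsilon_1>0$ with $6|J^+|\epsilon_1\le\rho/4$ and $4\epsilon_1<\min_ib(i)$. Define the decreasing events
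\[
\mathcal E_k=\{|\theta_0-\theta^*|\le\rho/4,\ Z_k\le\epsilon_1\}.
\]
Recall that $|\theta^*-\hat\theta|\le\rho/2$. By induction, on $\mathcal E_k$ no projection is active up to $\theta_k$. On this event, $|\theta_k-\theta_0|\le6|J^+|Z_k$ and $0<b_k\le2b_I$. By Markov's inequality, $\Prob[\mathcal E_k^c]=O(\zeta_1^4+\zeta_2^2+1/T_k)$, so
\begin{equation}\label{eq-bad}
\sum_kT_k\cdot\Prob[\mathcal E_k^c]=O(T\zeta_1^4+T\zeta_2^2+\ln(T)).
\end{equation}

We first bound the gaps. The gradient of $\bar\Delta$ is Lipschitz and vanishes at $\theta^*$. On $\mathcal E_k$ we thus have $\bar\Delta(\theta_k)\le\bar\Delta(\theta_0)+O(|\theta_0-\theta^*|Z_k+Z_k^2)$. Multiply by the length of epoch $k$, sum over $k$, and apply the Cauchy--Schwarz inequality. Together with \eqref{eq-bad}, this bounds $\E\sum_{t>t_0}\Delta(a_t)$ by $T\cdot\E[\bar\Delta(\theta_0)]$ plus the stated remainder.

We now bound the other two terms of $\Lambda_T$. By (C3) and the Azuma--Hoeffding inequality, a budget outside $I$ is exceeded with probability $\exp(-\Omega(T))$. Apart from this event, on $\mathcal E_k$ no budget is exceeded before epoch $k$, and the budgets in $I$ that remain at its start are at most $2T_kb_I$. The two terms are then at most $O(T_k)$. They are always at most $O(T)=O(T_0)$. Using the last $k$ for which $\mathcal E_k$ holds, their expectation is at most $O(1+\sum_kT_k\Prob[\mathcal E_k^c])$. We conclude with \eqref{eq-bad}. \qed

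\section{Proofs for Section \ref{sec-zero}.}\label{app-zero}

\subsection{Proof of Theorem \ref{thm-loglower}.}
Throughout, the algorithm pulls the null arm after round $\tau$.

\paragraph{The alternative instance.}
Choose a non-null arm $x'$ that is not an atom and whose coordinates, if any, are all free. Let $\Nb$ be a closed ball around $x'$ in its cube, of radius at most $1/2$, that contains no atom. Then $\Delta\ge\Delta_0>0$ on $\Nb$. Fix $\epsilon\in(0,1/4)$ with $\epsilon<\min_ib(i)$ and $\max_x\mu^r(x)<1-2\epsilon$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $\Nb$ and equal to $1$ near $x'$. For $x\in\Nb$, let $\pi_x$ have zero consumption and a Bernoulli reward with mean $(1-2\epsilon-|x-x'|^2-\epsilon\mu^r(x))/(1-\epsilon)$. Define
\[
\nu'_x=\big(1-(1-\epsilon)\chi(x)\big)\nu_x+(1-\epsilon)\chi(x)\,\pi_x.
\]
Its mean reward is $(1-\chi)\mu^r+\chi\cdot(1-2\epsilon-|x-x'|^2)$. This function has a unique and non-degenerate maximum at $x'$, where the mean consumption is at most $\epsilon$. So $\nu'$ is regular, with the single atom $x'$ and $I=\emptyset$.

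\paragraph{Forced exploration.}
Put $k=\lfloor(1-a)\ln(T)/(2\ln(1/\epsilon))\rfloor$, and let $\mathcal A$ be the event that at most $k$ pulls fall in $\Nb$. Under $\nu'$, every arm outside $\Nb$ has gap at least $1-2\epsilon-\max\mu^r>0$. By \eqref{eq-losslower} and Corollary \ref{cor-oracle}, $\Prob_{\nu'}[\mathcal A]=O(T^{a-1})$. Since $\nu'_x\ge\epsilon\nu_x$ on $\Nb$ and $\nu'_x=\nu_x$ elsewhere,
\[
\Prob_\nu[\mathcal A]\le\epsilon^{-k}\,\Prob_{\nu'}[\mathcal A]=O(T^{-(1-a)/2}).
\]

\paragraph{The exchange.}
We now work under $\nu$. It suffices to consider horizons with $R_T(\nu)\le\ln(T)$, for which $\bar\Loss=O(\ln(T))$. Put $n=\lceil\ln(T)^{3/2}\rceil$. Mark the first $k$ pulls in $\Nb$ and, for each $j$, the first $\lceil nw_j^*\rceil$ pulls within distance $1/n$ of $x_j^*$. Let $\mathcal S$ be the set of marked rounds and $n'=k+\sum_j\lceil nw_j^*\rceil$. Whether a round is marked is known before its outcome is drawn.

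Let $\mathcal G$ be the event that $|\mathcal S|=n'$ and that at least $n'$ units of each resource outside $I$ remain at the end. By \eqref{eq-freq}, the expected number of pulls at distance more than $1/n$ from all atoms is $O(n^2\ln(T))$. Markov's inequality, \eqref{eq-freq}, and the bound on $\Prob_\nu[\mathcal A]$ give $\Prob[\mathcal G^c]=T^{-\Omega(1)}$.

Define $b'\in\R^m$ by $n'b'(i)=\sum_{t\in\mathcal S}c_t(i)-1$ for $i\in I$. On $\mathcal G$ we have $\sum_{t\in\mathcal S}\mu^c_I(a_t)=n'b_I+O(k)$. The martingale $\sum_{t\in\mathcal S}(c_t-\mu^c(a_t))$ has second moment $O(n)$. Hence
\begin{equation}\label{eq-saved}
n\cdot\E\big[|b'-b_I|^2\one_{\mathcal G}\big]=O(1+k^2/n).
\end{equation}

Consider an oracle that runs the algorithm but draws the outcomes of the marked rounds internally from $\nu$, using neither time nor resources. Its consumption never exceeds that of the simulated run. It therefore collects at least the payoff of the algorithm minus $\sum_{t\in\mathcal S}r_t$.

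Suppose that $\mathcal G$ holds and that $|b'-b_I|$ is below a small constant. After the simulated run, the oracle has $n'$ rounds left. It has at least $n'b'(i)>0$ units of each resource $i\in I$ and at least $n'$ units of the others. Since $\D G(\theta^*)$ is onto, there is a mixture $\theta$ with $G(\theta)=b'$ and $|\theta-\theta^*|=O(|b'-b_I|)$. The oracle plays it in the remaining rounds. By Doob's maximal inequality, it loses $O(\sqrt n)$ of these rounds on average to early termination. The mean reward of $\theta$ is $\lambda_0^*+\lambda_I^*\cdot b'-\bar\Delta(\theta)$. So its additional expected payoff is at least
\[
\sum_{t\in\mathcal S}(\lambda_0^*+\lambda^*\cdot c_t)-O\big(n|b'-b_I|^2+\sqrt n\big).
\]
With a larger constant in the $O(\cdot)$, this expression is negative when $|b'-b_I|$ is not small, so the bound holds on all of $\mathcal G$. Taking expectations and using \eqref{eq-saved},
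\[
R_T(\nu)\ge\E\sum_{t\in\mathcal S}\Delta(a_t)-O\big(\sqrt n+k^2/n+n\Prob[\mathcal G^c]\big)\ge\Delta_0\cdot k\cdot\Prob[\mathcal G]-o(\ln(T)).
\]
This proves the theorem. \qed

\section{Proofs for Section \ref{sec-pos}.}\label{app-pos}

\subsection{Proof of Theorem \ref{thm-sqrt}.}
By Lemma \ref{lem-newton}, $\|z'-z^*\|_{L^p}=O(T^{-1/4+\alpha/4})$ for every $p$. Use Markov's inequality, Lemma \ref{lem-cert}(b), Hoeffding's inequality, and the Lipschitz continuity of the second moments. They show that, with probability $1-O(T^{-2})$,
\[
|z'-z^*|\le T^{-1/4+\alpha/2},\qquad\|\tilde g-\mu\|_{C^2}=O(T^{-\alpha}),\qquad|\tilde\sigma_j^2-\sigma_j^2|=O(T^{-\alpha}).
\]
The complementary event adds $O(T^{-1/2})$ to $\zeta_1$ and $\zeta_2$, and $o(1)$ to the first two terms in Lemma \ref{lem-balance}. To analyze the last probe, we condition on a history in this event.

The quantities $\tilde w$, $\tilde Q_j$, $\tilde P$, and $\tilde A$ are then within $O(T^{-\alpha})$ of $w^*$, $Q_j$, $P$, and $\D F(z^*)^{-1}$. The square root is uniformly continuous on bounded sets of positive semidefinite matrices, so
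\begin{equation}\label{eq-U}
\sum_j\tr(U_j)=\kappa+o(1).
\end{equation}
Moreover, $|U_j^{-1}|\le\ln(T)^{1/2}$, $|S|=O(T^{-3/20})$, and $|S^{-1}|=O(T^{3/20}\ln(T))$. In particular, the last probe is carried out when $T$ is large.

\paragraph{The cost of learning.}
Step-Newton costs $O(T^{(1-\alpha)/2})$ by Lemma \ref{lem-newton}. Step-Certify and the first two parts of Step-Refine last $O(T^{1/5}\ln(T)+T^{1/4})$ rounds. By Taylor's formula, the expected sum of the gaps in the last probe is
\[
n\bar\Delta(\theta')+\frac n2\sum_j\tilde w_j\tr\big(\tilde Q_jS_jS_j^\tp\big)+O\big(nT^{-\alpha}|S|^2+n|S|^3\big).
\]
The first term is $O(T^{3/10+\alpha})$ and the last one is $o(\sqrt T)$. The middle term equals $\frac12\sqrt T\sum_j\tr(U_j)$. Hence
\begin{equation}\label{eq-half1}
\E\sum_{t\le t_0}\Delta(a_t)\le(\kappa/2+o(1))\sqrt T.
\end{equation}

\paragraph{The error of the final mixture.}
Let $\Gamma$ be the centered part of the first block of $\hat H$. By \eqref{eq-probe}, in every $L^p$,
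\[
\Gamma=O(T^{-1/4}\ln(T)),\qquad\hat H=F(z')+(\Gamma,0,0)+O(T^{-3/10}\ln(T)).
\]
Since $\mu$ is $C^3$, we also have $F(z')=\D F(z^*)(z'-z^*)+O(T^{-1/2+\alpha})$. As $\alpha\le1/70$,
\[
z'-\tilde A\hat H-z^*=-\D F(z^*)^{-1}(\Gamma,0,0)+O(T^{-1/4-\alpha/2})\quad\text{in every }L^p.
\]
The projection on $\Theta$ is therefore active with a probability that decays faster than any power of $T$, and its effect is absorbed in the remainder. Lemma \ref{lem-sens}(a) and \eqref{eq-quad} give
\begin{gather}
\zeta_1=O(T^{-1/4}\ln(T)),\qquad\|G(\theta_0)-b_I\|_{L^2}=O(T^{-1/4-\alpha/2}),\label{eq-zeta}\\
\E[\bar\Delta(\theta_0)]=\tfrac12\,\E|PM^{-1/2}\Gamma|^2+o(T^{-1/2}).\label{eq-err}
\end{gather}

The covariance of $\Gamma$ is at most $1/n$ times the second moment matrix of $(\one_{j_t=j}S_j^{-\tp}u_tY_t)_j$. This matrix is block diagonal. Since $\E[Y_t^2\mid j_t=j,u_t]=\tilde\sigma_j^2+O(T^{-\alpha})$, its $j$th block is at most
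\[
\big(\tilde w_j\tilde\sigma_j^2+O(T^{-\alpha})\big)(S_jS_j^\tp)^{-1}=\big(\tilde w_j\tilde\sigma_j^2+O(T^{-\alpha})\big)\frac{n\tilde w_j}{\sqrt T}\,\tilde Q_j^{1/2}U_j^{-1}\tilde Q_j^{1/2}.
\]
Now $(w_j^*Q_j)^{-1/2}(\tilde w_j\tilde Q_j)^{1/2}=\Id+O(T^{-\alpha})$ and $T^{-\alpha}|U_j^{-1}|\to0$. Also $\tilde w_j\tilde\sigma_j^2\tilde P_{jj}\preceq U_j^2$. Therefore
\[
\sqrt T\cdot\E|PM^{-1/2}\Gamma|^2\le\sum_j\tr\big(\tilde w_j\tilde\sigma_j^2\tilde P_{jj}U_j^{-1}\big)+o(1)\le\sum_j\tr(U_j)+o(1).
\]
With \eqref{eq-U} and \eqref{eq-err}, this gives
\begin{equation}\label{eq-half2}
T\cdot\E[\bar\Delta(\theta_0)]\le(\kappa/2+o(1))\sqrt T.
\end{equation}

\paragraph{Load balancing.}
We have $t_0=o(T)$. In \eqref{eq-b0}, Step-Newton contributes $O(T^{3(1-\alpha)/4})$ to the $L^2$ norm of the sum. The last probe contributes $O(nT^{-1/4+\alpha/2})$, and the other rounds contribute $O(T^{1/4})$. With \eqref{eq-zeta}, we get $\zeta_2=O(T^{-1/4-\alpha/2})$. The remainder in Lemma \ref{lem-balance} is thus $o(\sqrt T)$. The theorem follows from \eqref{eq-half1}, \eqref{eq-half2}, Lemma \ref{lem-loss}(a), and Corollary \ref{cor-oracle}. The estimates depend on the instance only through Lemma \ref{lem-sens}, the certificate, $L$, and the Lipschitz constants of the second moments, so they are locally uniform. \qed

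\subsection{Proof of Theorem \ref{thm-sqrtlower}.}
Part (a) is trivial if $\kappa=0$, so assume that $e>0$. The algorithm pulls the null arm after round $\tau$. Starred quantities, as well as $Q_j$, $M$, $P$, and $\sigma_j$, refer to $\nu$.

\paragraph{A family of instances.}
Fix $\epsilon\in(0,1)$ and put $\bar\sigma_j^2=\sigma_j^2+\epsilon$. For an outcome $(r,c)$ of arm $x$, define
\[
\xi=(r-\mu^r(x))-\lambda^*\cdot(c-\mu^c(x)),
\]
and let $\sigma^2(x)$ be its variance under $\nu_x$. Choose disjoint neighborhoods $\Nb_j$ as in Lemma \ref{lem-sens}(c), so small that $\sigma^2(x)\le\sigma_j^2+\epsilon/2$ on $\Nb_j$. For $x\in\Nb_j$, let $y(x)$ collect the coordinates of $x-x_j^*$ that are free at $x_j^*$. Let $\chi_j$ be smooth, with values in $[0,1]$, supported in $\Nb_j$, and equal to $1$ near $x_j^*$.

The parameter $\eta$ consists of a level $\phi_j\in\R$ and a slope $\gamma_j\in\R^{d_j}$ for each $j$ with $d_j>0$. From now on, $j$ ranges over these indices. For small $\eta$, define
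\[
h_\eta(x)=\sum_j\chi_j(x)\big(\phi_j+\gamma_j\cdot y(x)\big),\qquad\mathrm d\nu^\eta_x=\big(1+h_\eta(x)\,\xi\big)\,\mathrm d\nu_x.
\]
The variable $\xi$ is bounded, centered, and affine in the outcome. So $\nu^\eta$ is an instance, and $\nu^\eta\to\nu$ as $\eta\to0$.

By Lemma \ref{lem-sens} and the implicit function theorem, $\nu^\eta$ is regular and its solution is a $C^1$ function of $\eta$. Let $y_j^\eta$ be the value of $y(\cdot)$ at its $j$th atom, and put $\psi(\eta)=M^{1/2}y^\eta$. At the multipliers of $\nu$, the tilt replaces $\Delta$ with $\Delta-h_\eta\sigma^2$. A change in $\gamma_j$ alone leaves the means at the atoms of $\nu$ unchanged. Thus $\partial F/\partial\gamma_j=(-w_j^*\sigma_j^2E_j,0,0)$ at $(z^*,\eta=0)$, where $E_j$ is the inclusion of the $j$th block. Lemma \ref{lem-sens}(a) gives
\begin{equation}\label{eq-B}
\frac{\partial\psi}{\partial\gamma_j}(0)=\sigma_j^2\sqrt{w_j^*}\,PE_jQ_j^{-1/2}.
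\end{equation}

Put $\omega=T^{-1/8}$. Draw the coordinates of $\eta$ independently with density proportional to $(1-u^2/\omega^2)_+^4$, and call the resulting prior $\pi$. For large $T$, it is carried by instances in $\mathcal U$. Expectations now include the draw of $\eta$. Let $\Loss$ be the prior average of the fluid loss. By Corollary \ref{cor-oracle}, it suffices to bound $\Loss$ from below. We may restrict attention to horizons with $\Loss\le(\kappa+1)\sqrt T$.

\paragraph{Splitting the loss.}
Let $\mathcal S_j=\{t:a_t\in\Nb_j\}$, and write $y_t=y(a_t)$ for $t\in\mathcal S_j$. Let $\bar y_j$ be the average of these vectors, or $0$ if $\mathcal S_j$ is empty. Define
\[
V_j=\E\sum_{t\in\mathcal S_j}(y_t-\bar y_j)(y_t-\bar y_j)^\tp,\qquad\mathcal G=\big\{|\mathcal S_j|\ge(1-\epsilon)w_j^*T\text{ for all }j\big\}.
\]
The atoms and weights of $\nu^\eta$ are within $O(\omega)$ of those of $\nu$. Apply \eqref{eq-freq} to $\nu^\eta$, average over $\eta$ with Jensen's inequality, and use Markov's inequality. This gives $\Prob[\mathcal G]\to1$.

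Put $W=\one_{\mathcal G}\cdot(M^{1/2}\bar y-\psi(\eta))$. By \eqref{eq-losslower} and Lemma \ref{lem-sens}(c),
\begin{align}
\Loss+O(1)&\ge\frac{1-\epsilon}2\sum_j\E\sum_{t\in\mathcal S_j}(y_t-y_j^\eta)^\tp Q_j(y_t-y_j^\eta)\notag\\
&=\frac{1-\epsilon}2\sum_j\Big(\tr(Q_jV_j)+\E\big[|\mathcal S_j|\cdot(\bar y_j-y_j^\eta)^\tp Q_j(\bar y_j-y_j^\eta)\big]\Big)\notag\\
&\ge\frac{(1-\epsilon)^2}2\Big(\sum_j\tr(Q_jV_j)+T\cdot\E|W|^2\Big).\label{eq-split}
\end{align}
In particular $\E|W|^2\to0$. Since $\bar y_j$ is bounded, $\Prob[\mathcal G]\to1$, and $y^\eta=O(\omega)$, it follows that
\begin{equation}\label{eq-ybar}
\E|\bar y_j|^2\to0.
\end{equation}

\paragraph{Integrating by parts in a direction that depends on the history.}
With respect to the product of Lebesgue measure and the law of the history under $\nu$, the joint density of $\eta$ and the history is
\[
p=\pi(\eta)\prod_{t\le T}\big(1+h_\eta(a_t)\,\xi_t\big).
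\]
Define the vector of differential operators $\mathsf D_j=\nabla_{\gamma_j}-\bar y_j\,\partial_{\phi_j}$ and the score $\mathsf s_j=\mathsf D_j\ln(p)$. For a fixed history, $\bar y$ and $\one_{\mathcal G}$ are constants, and $p$ is a compactly supported $C^2$ function of $\eta$. We may therefore integrate by parts in $\eta$. With \eqref{eq-B} and \eqref{eq-ybar}, this gives
\begin{equation}\label{eq-parts1}
\E[W\mathsf s_j^\tp]=\E\Big[\one_{\mathcal G}\Big(\frac{\partial\psi}{\partial\gamma_j}-\frac{\partial\psi}{\partial\phi_j}\,\bar y_j^\tp\Big)\Big]=\sigma_j^2\sqrt{w_j^*}\,PE_jQ_j^{-1/2}+o(1).
\end{equation}

Similarly, $\int\mathsf D_j\mathsf D_k^\tp p\,\mathrm d\eta=0$ for each history, so $\E[\mathsf s_j\mathsf s_k^\tp]=-\E[\mathsf D_j\mathsf D_k^\tp\ln(p)]$. The neighborhoods are disjoint and the prior is a product, so $\ln(p)$ is a sum of functions of one block $(\phi_j,\gamma_j)$ each. Hence
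\begin{equation}\label{eq-orth}
\E[\mathsf s_j\mathsf s_k^\tp]=0\qquad\text{for }j\ne k.
\end{equation}
For $j=k$, the prior contributes $O(\omega^{-2})=o(\sqrt T)$. Since $\mathsf D_jh_\eta(a_t)=\chi_j(a_t)(y_t-\bar y_j)$ for $t\in\mathcal S_j$,
\[
\E[\mathsf s_j\mathsf s_j^\tp]=\E\sum_{t\in\mathcal S_j}\upsilon_t\,(y_t-\bar y_j)(y_t-\bar y_j)^\tp+o(\sqrt T),\qquad\upsilon_t=\frac{\chi_j(a_t)^2\,\xi_t^2}{(1+h_\eta(a_t)\,\xi_t)^2}.
\]
Let $\bar\upsilon_t$ be the mean of $\upsilon_t$ given $\eta$, the past, and $a_t$. For large $T$ we have $\bar\upsilon_t\le\bar\sigma_j^2$. The error made by replacing $\upsilon_t$ with $\bar\upsilon_t$ involves three martingales, namely the sums over $\mathcal S_j$ of $(\upsilon_t-\bar\upsilon_t)y_ty_t^\tp$, of $(\upsilon_t-\bar\upsilon_t)y_t$, and of $\upsilon_t-\bar\upsilon_t$. The first has mean zero. The other two have $L^2$ norm $O(\sqrt T)$ and are multiplied by $\bar y_j$ and $\bar y_j\bar y_j^\tp$, respectively. By \eqref{eq-ybar} and the Cauchy--Schwarz inequality, they contribute $o(\sqrt T)$. Therefore
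\begin{equation}\label{eq-parts2}
\E[\mathsf s_j\mathsf s_j^\tp]\preceq\bar\sigma_j^2\,V_j+o(\sqrt T)\,\Id.
\end{equation}

\paragraph{Completing the square.}
We have $(PE_j)^\tp PE_j=P_{jj}$. The polar decomposition of $PE_j$ thus provides a matrix $O_j$ with $|O_j|\le1$ and $\tr(O_j^\tp PE_j)=\tr(P_{jj}^{1/2})$. Define
\[
\Xi=\sum_j\bar\sigma_j^{-1}\,O_jQ_j^{1/2}\mathsf s_j,\qquad\kappa_\epsilon=\sum_j\frac{\sigma_j^2}{\bar\sigma_j}\sqrt{w_j^*}\,\tr\big(P_{jj}^{1/2}\big).
\]
By \eqref{eq-parts1}, $\E[W\cdot\Xi]=\kappa_\epsilon+o(1)$. By \eqref{eq-orth} and \eqref{eq-parts2}, $\E|\Xi|^2\le\sum_j\tr(Q_jV_j)+o(\sqrt T)$. Since $T|W|^2+|\Xi|^2\ge2\sqrt T\,W\cdot\Xi$, we obtain
\[
\sum_j\tr(Q_jV_j)+T\cdot\E|W|^2\ge(2\kappa_\epsilon-o(1))\sqrt T.
\]
By \eqref{eq-split}, $\Loss\ge((1-\epsilon)^2\kappa_\epsilon-o(1))\sqrt T$. As $\epsilon\to0$, we have $\kappa_\epsilon\to\kappa$. This proves part (a).

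\paragraph{Fixed instances.}
For fixed $T$, the expected payoff of any algorithm changes by at most $T^2\delta$ when every $\nu_x$ changes by at most $\delta$ in total variation. So $R_T$ is continuous in the instance. For positive integers $k$ and $n$, consider the regular instances with $R_T(\nu)\le(\kappa(\nu)-1/k)\sqrt T$ for all $T\ge n$. By Theorem \ref{thm-generic}, they form a relatively closed subset of the open set of regular instances. By part (a) and the continuity of $\kappa$, this subset has empty interior. It is therefore nowhere dense. The set in part (b) is the union of these subsets over $k$ and $n$. \qed

\end{document}
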